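# Exact Learning of Threshold Functions in Few Parallel Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of parallel steps of membership and equivalence queries needed to learn a threshold function on $\{0,1\}^n$ when computation is free. For every fixed $\varepsilon>0$, we show that $2^{\varepsilon n}$ processors need only a constant number of steps. For small $\varepsilon$ and large $n$, this constant lies between $2^{\Omega(1/\varepsilon)}$ and $2^{O((1/\varepsilon)\log\log(1/\varepsilon))}$.

More generally, let $r$ lie between a large constant and a small constant times $n$. The number of processors needed for $r$ steps is at least $2^{\Omega(n/\log r)}$ and at most $2^{O(n\log\log\log r/\log r)}$. The same bounds hold for the number of membership queries needed when $r$ equivalence queries are allowed.

**Keywords:** parallel learning, exact learning, threshold functions, membership and equivalence queries

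## 1. Summary of results

Bshouty (1997) showed that $p$ processors with unlimited computational power can learn any class $C$ in $O(\log|C|/\log p)$ steps of membership and equivalence queries. He also proved lower bounds of order $n/\log p$ for several classes of formulas. We determine, up to a small factor in the exponent, how far both bounds can be improved for boolean threshold functions when the number of steps is small.

For this class his parallel Halving algorithm gives $O(n^2/\log p)$ steps. His hard monotone read-once formulas are decision lists, and hence threshold functions, so $\Omega(n/\log p)$ steps are necessary. We know of no better published bounds for large $p$. They leave the cost of fast learning wide open. The lower bound says that $r$ steps require $2^{\Omega(n/r)}$ processors, while the upper bound never falls below order $n$ for $p\le 2^n$.

Write $p=2^{n/\ell}$. We first give an algorithm that takes
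$$2^{O(\ell\log\log \ell)}$$
steps for every $\ell\ge4$, regardless of $n$ (Theorem 1). In particular, $2^{\varepsilon n}$ membership queries and a constant number of counterexamples identify a threshold function with arbitrary weights.

Both kinds of queries are essential here. Membership queries alone must examine at least $2^n-1$ points, because every singleton is a threshold function. With equivalence queries alone, $\Omega(n^2)$ queries are needed (Maass & Turán, 1994). By Theorem 1 of Bshouty (1997), this means $\Omega(n)$ steps even with $2^n$ processors.

We then show that exponential dependence on $\ell$ is unavoidable. There is a constant $c>0$ such that, for $n\le p\le 2^{cn}$, every learner needs
$$\Omega\big(\min\{2^{c\ell},\ n\ell\}\big)$$
steps (Theorem 2). The earlier bound was $\Omega(\ell)$. Our bound holds for randomized learners with arbitrary hypotheses, even if all weights of the target are positive.

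Thus polylogarithmic time requires $2^{\Omega(n/\log\log n)}$ processors, and $2^{o(n)}$ processors suffice. The two theorems also locate the point where the parallel Halving bound stops being tight. For suitable positive constants $c_1,c_2$, it is tight for $n\le p\le 2^{c_1n/\log n}$. At $p=2^{c_2n\log\log\log n/\log n}$ it is too large by a factor of at least $\sqrt n$. We do not close the triple logarithmic gap in the exponent.

The trade-off between the two kinds of queries was studied for other classes by Bshouty et al. (1993). Abasi et al. (2014) learn threshold functions with weights in $\{0,\dots,t\}$ in two rounds of $n^{O(t)}$ membership queries. We place no bound on the weights.

Several ingredients come from earlier work. The algorithm uses $\varepsilon$-nets (Haussler & Welzl, 1987) and a many-branch variant of the mistake trees of Littlestone (1988). Its counting lemma develops the argument of Chow (1961) on sums of examples. Kane et al. (2017) use a related pigeonhole argument for comparison queries. The lower bound hides strings of length $O(\log p)$ in blocks of variables, as in Bshouty (1997), and merges linear equations into one, as in the knapsack reduction of Karp (1972). Its new feature is that $O(\ell)$ blocks are reused exponentially many times.

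Section 2 fixes the model, and Section 3 presents the algorithm. Section 4 gives a general adversary argument, which Section 5 applies to threshold functions. Section 6 lists open problems.

## 2. Preliminary definitions

A function $f:\{0,1\}^n\to\{0,1\}$ is a *threshold function* if some $w\in\mathbb R^{n+1}$ satisfies $w\cdot(x,1)>0$ when $f(x)=1$ and $w\cdot(x,1)<0$ when $f(x)=0$. The first $n$ entries of $w$ are the *weights*. We assume $n\ge2$. There are then at most $2^{n^2}$ threshold functions (Muroga, 1971). Logarithms are to base 2.

The learner must identify an unknown threshold function $f$. A *membership query* at $x$ returns $f(x)$. An *equivalence query* with a boolean function $h$ returns "yes" if $h=f$. Otherwise it returns a point, chosen by the teacher, at which they differ.

A learner with $p$ processors asks at most $p$ queries in each step and sees the answers when the step ends. Computation is free. This is the UPRAM model of Bshouty (1997). We write $\mathrm{ME}(p)$ for the least worst-case number of steps of a deterministic learner. We write $e(m)$ for the least worst-case number of equivalence queries of a deterministic sequential learner that asks at most $m$ membership queries.

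A randomized learner must respect its bounds in every run. It must be correct with probability at least $1/2$ for every target and teacher.

Throughout a run, $V$ denotes the set of threshold functions consistent with the answers received. The Halving algorithm (Littlestone, 1988) repeatedly proposes the majority vote of $V$ and uses at most $n^2$ equivalence queries. We include a proof of its parallel version, in which all splits are measured against the class at the start of a phase.

**Lemma 1** (Bshouty, 1997). *For $p\ge2$ we have $\mathrm{ME}(p)\le 2\lceil n^2/\log p\rceil$.*

**Proof:** Start with the single part $V$. As long as possible, split a part on a point at which each value is taken by at least $|V|/p$ of its members. This produces at most $p$ parts and uses fewer than $p$ points. Query these points to find the target's part, and then propose the majority vote of that part. A counterexample leaves fewer than $|V|/p$ functions. Repeat. □

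## 3. Upper bound for learning with exponentially many processors

In this section we prove the following.

**Theorem 1.** *Let $\ell\ge4$ and $p,m\ge 2^{n/\ell}$. Then both $\mathrm{ME}(p)$ and $e(m)$ are at most $2^{O(\ell\log\log\ell)}$. The implied constant is absolute.*

One step of membership queries yields a hypothesis with few errors on a given set. We show that these errors cannot be unpredictable many times in a row. The learner can therefore pass the predictable errors, which lie in a much smaller set, to a recursive call.

### 3.1. Counting errors

**Lemma 2.** *Let $X\subseteq\{0,1\}^n$ be nonempty. There is a set of at most $p$ points of $X$ such that any two threshold functions agreeing on it differ on at most $2n^2|X|/p$ points of $X$.*

**Proof:** Draw $p$ independent uniform points from $X$. A pair of functions with more disagreements than stated agrees on the sample with probability less than $e^{-2n^2}$. There are at most $2^{2n^2}$ pairs. □

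A *window* is a pair $(X,h)$, where $X\subseteq\{0,1\}^n$ and $h$ is a boolean function. An *error of $f$* in this window is a point $x\in X$ with $f(x)\ne h(x)$.

**Lemma 3.** *Let $(X_1,h_1),\dots,(X_K,h_K)$ be windows, not necessarily distinct. Let $U$ be a set of threshold functions, each having at most $D_i$ errors in window $i$ for every $i$. Call $(x^{(1)},\dots,x^{(K)})$ realizable if there is an $f\in U$ such that each $x^{(i)}$ is an error of $f$ in window $i$. The number of realizable tuples is at most*
$$(2K+1)^{n+1}\,K!\,\prod_{i=1}^K D_i .$$

**Proof:** Put $v_i(x)=(x,1)$ if $h_i(x)=0$, and $v_i(x)=-(x,1)$ otherwise. If $w$ represents $f$, then $x\in X_i$ is an error of $f$ exactly when $w\cdot v_i(x)>0$.

For $I\subseteq\{1,\dots,K\}$, define realizable tuples $(x^{(i)})_{i\in I}$ in the same way. Let $A(I,s)$ be the set of those with $\sum_{i\in I}v_i(x^{(i)})=s$. We prove by induction on $|I|$ that
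$$|A(I,s)|\le |I|!\prod_{i\in I}D_i .$$
This is clear if $I$ or $A(I,s)$ is empty. Otherwise fix one tuple in $A(I,s)$, a function $f\in U$ realizing it, and a vector $w$ representing $f$. Then $w\cdot s>0$.

Consequently, *every* tuple in $A(I,s)$ has an index $i$ with $w\cdot v_i(x^{(i)})>0$. This $x^{(i)}$ is one of the at most $D_i$ errors of the fixed function $f$. Deleting it leaves a member of $A(I\setminus\{i\},\,s-v_i(x^{(i)}))$. Summing over $i$ and $x^{(i)}$ completes the induction.

Finally, all possible sums lie in $\{-K,\dots,K\}^{n+1}$. □

### 3.2. The algorithm

If $\ell\ge\log n$, or if $n$ is below an absolute constant, the $n^2$ queries of the Halving algorithm already meet the bound of Theorem 1. So assume that $4\le\ell<\log n$ and that $n$ is large. Set
$$q=2^{n/(4\ell)},\qquad K=\lceil48\,\ell\log\ell\rceil,\qquad a=\lfloor2\ell\rfloor+1,$$
and for $j\ge1$ set
$$N_j=2^nq^{-2(j-1)},\qquad D_j=2n^2N_j/q^4 .$$
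Then $p\ge q^4$ and $N_{a+1}<1$. For large $n$ we have $q\ge2n^2K$. Also $2K+1\le\ell^6$, so $K\ge8\ell\log(2K+1)$. Hence
$$\frac{N_{j+1}}{D_j}\ge Kq\qquad\text{and}\qquad q^K>(2K+1)^{n+1}. \tag{1}$$

The algorithm keeps one window $(X_j,h_j)$ for each active level $j$ of its recursion. For a set $U$ of functions, let
$$U[x,h]=\{f\in U: f(x)\ne h(x)\}.$$
We define when $U$ *supports* a word whose letters are active levels.

* $U$ supports the empty word if $U\neq\emptyset$.
* $U$ supports $j\sigma$ if there are at least $N_{j+1}$ points $x\in X_j$ such that $U[x,h_j]$ supports $\sigma$.

By induction, support is inherited by supersets. Since $N_{j+1}>0$, a set that supports $j\sigma$ therefore also supports $\sigma$.

**Claim 1.** *Suppose that, for every $i\le j$, each member of $U$ has at most $D_i$ errors in $(X_i,h_i)$. Then $U$ supports no word of length $K$ over $\{1,\dots,j\}$.*

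**Proof:** Suppose that $U$ supports $\sigma_1\cdots\sigma_K$. Unfolding the definition gives at least $\prod_iN_{\sigma_i+1}$ realizable tuples for the windows $\sigma_1,\dots,\sigma_K$. By (1),
$$\prod_iN_{\sigma_i+1}\ \ge\ (Kq)^K\prod_iD_{\sigma_i}\ >\ (2K+1)^{n+1}K!\prod_iD_{\sigma_i}.$$
This contradicts Lemma 3. □

In the procedure below, $j^k$ denotes $k$ copies of the letter $j$. The set $V$ is updated after every answer, and the whole algorithm halts when it receives "yes".

**Reduce**$(j,X,g,\sigma)$.

1. If $X=\emptyset$, ask the equivalence query $g$ and return.
2. Ask, in one step, the membership queries given by Lemma 2 for $X$.
3. Choose $f_0\in V$. Set $X_j=X$. Let $h_j$ equal $f_0$ on $X$ and $g$ outside $X$.
4. For $k=K-|\sigma|-1$ down to $0$:
   * set $X'=\{x\in X: V[x,h_j]\text{ supports }j^k\sigma\}$;
   * call **Reduce**$(j+1,X',h_j,j^k\sigma)$.

**Claim 2.** *Let $\sigma$ be a word of length less than $K$ over $\{1,\dots,j-1\}$. Suppose that the following hold when* **Reduce**$(j,X,g,\sigma)$ *is called.*

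* *(i) $|X|\le N_j$.*
* *(ii) For every $i<j$, each member of $V$ has at most $D_i$ errors in $(X_i,h_i)$.*
* *(iii) For every $x\notin X$, the set $V[x,g]$ does not support $\sigma$.*

*Then all calls made by this call satisfy the corresponding conditions. If the call returns, then $V$ does not support $\sigma$.*

**Proof:** We use downward induction on $j$. If $X$ is empty, as it must be for $j\ge a+1$, a counterexample $x$ replaces $V$ by $V[x,g]$. The conclusion follows from (iii).

Let $X$ be nonempty. By Lemma 2, after line 3 every member of $V$ has at most $D_j$ errors in $(X_j,h_j)$. Deeper calls do not change windows $1,\dots,j$. Since $V$ only shrinks, this bound and conditions (ii) and (iii) persist.

We show that iteration $k$ starts with $V$ not supporting $j^{k+1}\sigma$ and ends with $V$ not supporting $j^k\sigma$. At the start of the first iteration, the assertion is Claim 1.

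Suppose it holds at the start of iteration $k$. By the definition of support, $|X'|<N_{j+1}$. So the inner call satisfies (i), and we have already checked (ii). For (iii), let $x\notin X'$.

* If $x\in X$, then $V[x,h_j]$ does not support $j^k\sigma$, by the choice of $X'$.
* If $x\notin X$, then $V[x,h_j]=V[x,g]$. This set does not support $\sigma$, so it does not support $j^k\sigma$.

By induction, $V$ does not support $j^k\sigma$ when the inner call returns. The last iteration has $k=0$ and gives the claim. □

**Proof of Theorem 1:** Call **Reduce** with $j=1$, $X=\{0,1\}^n$, $g\equiv0$ and the empty word. The conditions of Claim 2 hold. If the call returned, $V$ would be empty. Since $V$ contains the target, the algorithm instead halts with "yes".

Each call uses one step apart from its inner calls. A call at level $j+1$, where $0\le j\le a$, is determined by the $j$ loop indices above it. These are nonnegative integers with sum at most $K-1$. The number of steps is therefore at most
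$$\sum_{j=0}^a\binom{K-1+j}{j}=\binom{K+a}{a}\le\Big(\frac{e(K+a)}a\Big)^a\le(68\log\ell)^{2\ell+1}.$$
This proves the bound on $\mathrm{ME}(p)$.

For $e(m)$ we may again assume that $\ell<\log n$ and $n$ is large. Take the learner just obtained for the parameter $2\ell$, with $\lceil2^{n/(2\ell)}\rceil$ processors, and run it sequentially. It asks at most one equivalence query per step. Its number of steps is $2^{O(\ell\log\log\ell)}=2^{o(n/\log n)}$, so it asks at most $2^{n/\ell}$ membership queries. □

The bound on $\mathrm{ME}(p)$ can also be achieved with threshold functions as hypotheses, provided $p\ge n+2$. Kirchberger (1903) proved that if two finite sets in $\mathbb R^n$ cannot be strictly separated by a hyperplane, then at most $n+2$ of their points already witness this. So if $g$ is not a threshold function, one step of membership queries finds a counterexample to it. This is the certificate method of Hellerstein et al. (1996).

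## 4. A lower bound technique

We now describe families whose parameters must be discovered in a fixed order. Let $(f_s)$ be a family of boolean functions on a set $A$, indexed by the sequences $s=(s_1,\dots,s_T)$ of $b$-bit strings.

The family is *layered* if, for every $\tau\le T$ and every fixed choice of $s_1,\dots,s_{\tau-1}$, the following hold.

* **(a)** For each $x\in A$ there are an index $i\ge\tau$ and a string $g$ such that, subject to $s_i\ne g$, the value $f_s(x)$ depends only on $s_\tau$.
* **(b)** There is a set $Z\subseteq A$ such that the restriction of $f_s$ to $Z$ depends only on $s_\tau$, and different values of $s_\tau$ give different restrictions.

A layered family is *sealed* if the value in (a) is constant subject to $s_i\neq g$.

**Lemma 4.** *Consider a randomized learner for a layered family.*

1. *If it has $p$ processors and takes fewer than $T$ steps, then for some target and teacher it succeeds with probability at most $pT2^{-b}$.*
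2. *If the family is sealed, and the learner asks at most $m$ membership queries and fewer than $T$ equivalence queries, then for some target and teacher it succeeds with probability at most $(m+T)2^{-b}$.*

**Proof:** In part 1, let phase $\tau$ be step $\tau$. In part 2, start a new phase after each equivalence query. Treat the final output as one further equivalence query. It belongs to a phase numbered at most $T$.

Fix the choices in (a) and (b) for every prefix, and order $A$. In phase $\tau$, use the choices belonging to $s_1,\dots,s_{\tau-1}$. The teacher answers a hypothesis $h$ with the first point of $Z$ where $h\ne f_s$. If there is none, it gives any valid answer.

Call a membership query *lucky* if its pair $(i,g)$ has $s_i=g$. Call a hypothesis *lucky* if it agrees with $f_s$ on $Z$.

Fix the learner's coins and choose $s$ uniformly. Consider an imaginary run with the following answers. A membership query receives the value supplied by (a), or $0$ if that value is undefined for $s_\tau$. In part 2 it always receives the constant. A hypothesis receives the first point of disagreement in $Z$, or the first point of $Z$ if there is none. Stop this run if the learner exceeds its bounds.

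All answers in phase $\tau$ of the imaginary run depend only on $s_1,\dots,s_\tau$. In part 2, the answers to membership queries depend only on $s_1,\dots,s_{\tau-1}$. So in both parts the entire list of queries in phase $\tau$ is determined by $s_1,\dots,s_{\tau-1}$.

Given this prefix, each query on the list is lucky with probability at most $2^{-b}$. For a hypothesis, this follows from (b). The expected number of lucky queries is therefore at most $pT2^{-b}$ in part 1 and $(m+T)2^{-b}$ in part 2.

If no query is lucky, the real run equals the imaginary one and the output is wrong. Averaging over the coins proves the lemma. □

For example, take $n$ disjoint subcubes of dimension $n-\lceil\log n\rceil$ and hide one positive point in each. This family is sealed with $T=n$. It has VC-dimension $n$ and at most $2^{n^2}$ members, yet for large $n$ it requires $n$ steps with $2^{n/2}$ processors. Thus Theorem 1 does not follow from the size or the VC-dimension of the class.

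## 5. Parallel complexity of threshold functions

Our lower bound is the following.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $n\le p\le2^{cn}$ and $\ell=n/\log p$. Consider randomized learners for threshold functions with positive weights.*

1. *A learner with $p$ processors needs at least $c\min\{2^{c\ell},n\ell\}$ steps.*
2. *A learner that asks at most $p$ membership queries needs at least $c\min\{2^{c\ell},n\}$ equivalence queries.*

### 5.1. Restricting the domain

A list of integer affine forms *defines* the boolean function that is $1$ when the first nonzero form is positive or all forms vanish, and $0$ otherwise.

**Lemma 5.** *Let $A\subseteq\{0,1\}^\nu$ be recognized by a circuit of $S$ binary NAND gates, and let $n\ge2(\nu+2S)$. There is an injection $\iota:A\to\{0,1\}^n$ with the following property. For every function $f$ defined by a list, there is a threshold function $\hat f$ with positive weights such that $\hat f(\iota(x))=f(x)$ on $A$. Outside $\iota(A)$, the values of $\hat f$ do not depend on $f$.*

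**Proof:** For a gate with inputs $\alpha,\beta$, introduce an output variable $\gamma$, another variable $\gamma'$, and the form
$$\alpha+\beta+2\gamma-\gamma'-2.$$
It vanishes exactly when $\gamma=\mathrm{NAND}(\alpha,\beta)$ and $\gamma'=\alpha\oplus\beta$. For the output gate, also introduce the form $\gamma-1$.

Give each of the $\nu+2S$ variables $\zeta$ a twin $\zeta^*$ and the form $\zeta+\zeta^*-1$. Give each remaining variable $\zeta$ the form $\zeta$. List the twin forms and these last forms first, then the gate forms, and then the forms defining $f$.

All new forms vanish at exactly one extension $\iota(x)$ of each $x\in A$, and nowhere else. Hence the function $\hat f$ defined by the combined list $F_1,F_2,\dots$ has the required values.

For large $B$, we have $\hat f=1$ exactly when $\sum_iB^{-i}F_i\ge0$. Adding a small positive constant makes the separation strict. Each variable has coefficient $+1$ in the first form containing it, so its weight is positive when $B$ is large. □

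The map $f\mapsto\hat f$ takes layered families to layered families, and sealed families to sealed families.

### 5.2. The construction

We store many secret strings on the same block of variables, at different scales of the weights. To reach a secret at a small scale, an assignment must cancel the larger scales with the help of counters. Freely available counters would let the learner measure the secrets at those scales. We therefore allow a counter to be used only together with a guess of a further secret. That secret has a larger scale than those the counter measures, but is revealed after them. A binary tree provides both orders: time follows inorder, and scale follows preorder.

Fix integers $b\ge2$, $k\ge1$, $d\ge0$ and $L\in\{0,k\}$.

**Slots.** Take a complete binary tree of height $d$. Each internal node has one *slot*, and each leaf has $k$ slots. Number the slots $1,\dots,R$ in inorder, that is, left subtree, node, right subtree. The slots of a leaf are consecutive. We have $k2^d\le R\le2k2^d$.

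Slot $t$ has a secret $\xi_t\in\{0,1\}^b$ and an integer $0\le\theta_t<2^{Lb}$. We write $\theta_t$ as $L$ digits of $b$ bits each, most significant first.

There are $d+k$ *registers*. The slot of an internal node of height $i$ uses register $i$. The $i$th slot of a leaf uses register $d+i$.

Let $t$ be a slot at node $v$. Let $u_1,\dots,u_{J-1}$, from the top down, be the proper ancestors of $v$ that have $v$ in their right subtree. Let $t_1,\dots,t_{J-1}$ be their slots, and put $u_J=v$ and $t_J=t$. We call $t_1<\dots<t_J$ the *guards* of $t$. They use distinct registers. A node is *behind* $t$ if it belongs to the left subtree of one of $u_1,\dots,u_{J-1}$.

**Variables.** We use the following.

* Each register $\rho$ has a block $x^\rho\in\{0,1\}^b$ and a switch $o_\rho\in\{0,1\}$.
* Each node $u$ has a binary counter $\lambda_u$ of $\lceil\log(b+1)\rceil$ bits.
* Each slot $t$ has a selector $z_t\in\{0,1\}$.
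* There is a binary number $y$ of $Lb$ bits. If $L=0$, then $y=0$.

An assignment has *type $t$* if it meets four conditions.

1. The only selector equal to $1$ is $z_t$.
2. The switches equal to $1$ are exactly those of the registers used by the guards of $t$.
3. Every register whose switch is $0$ has an all-zero block.
4. $\lambda_u=0$ unless $u$ is behind $t$.

Let $A$ be the set of assignments that have a type. For an assignment of type $t$, write $g_i$ for the block in the register of guard $t_i$.

**Forms.** For a slot $t$ using register $\rho$, put
$$\delta_t=\sum_{i:\,(\xi_t)_i=0}x^\rho_i+\sum_{i:\,(\xi_t)_i=1}(o_\rho-x^\rho_i).$$
On $A$, this is the Hamming distance $\operatorname{dist}(x^\rho,\xi_t)$ when $o_\rho=1$, and it is $0$ otherwise. Let $\Delta_u$ be the sum of $\delta_t$ over the slots of $u$. At most one register of $u$ is switched on, so $0\le\Delta_u\le b$ on $A$.

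Let $\kappa_{u,t}$ be the value of $\Delta_u$ on assignments of type $t$ with $g_i=\xi_{t_i}$ for all $i$. These conditions fix all blocks and switches, so $\kappa_{u,t}$ is an integer determined by the secrets. Define
$$\Phi_u=\lambda_u-\Delta_u+\sum_{t\prec u}\kappa_{u,t}z_t .$$
Here $t\prec u$ means that the node of $t$ strictly precedes $u$ in preorder, that is, node, left subtree, right subtree.

Let $s$ be the sequence consisting of $\xi_1$, the digits of $\theta_1$, then $\xi_2$, the digits of $\theta_2$, and so on. Its length is $T=R(L+1)$. Let $f_s$ be the function defined by the forms $\Phi_u$ in preorder, followed by the form
$$y-\sum_t\theta_tz_t .$$

Consider an assignment of type $t$, where $t$ is at node $v$. Its *head* is the sequence of values $\Phi_u$ up to and including $\Phi_v$.

**Claim 3.** *Let $x$ have type $t$.*

1. *The head of $x$ depends on no parameters other than $\xi_1,\dots,\xi_t$. If it is nonzero, it determines $f_s(x)$. If it is zero, then $f_s(x)=1$ exactly when $y\ge\theta_t$.*
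2. *Let $j\le t$, and let $t_i$ be the first guard of $t$ with $t_i\ge j$. Subject to $\xi_{t_i}\ne g_i$, the value $f_s(x)$ is determined by $\xi_1,\dots,\xi_{j-1}$.*
3. *From $\xi_1,\dots,\xi_{t-1}$, a string $g$ and a value of $y$, one can construct an assignment $x(t,g,y)$ of type $t$ with this value of $y$ and with head $(0,\dots,0,-\operatorname{dist}(g,\xi_t))$.*

**Proof:** No selector term contributes to the head. The nodes in the head are $v$, its ancestors, and the nodes behind $t$. There are three cases.

*Case I.* The node is an ancestor whose slot is not a guard. Its register is switched off and its counter is zero, so its entry is $0$.

*Case II.* The node is $u_i$. Its counter is zero, so its entry is $-\operatorname{dist}(g_i,\xi_{t_i})$.

*Case III.* The node $u$ lies in the left subtree of $u_i$, where $i<J$. Its entry $\lambda_u-\Delta_u$ occurs between those of $u_i$ and $u_{i+1}$. It involves only secrets with indices below $t_i$.

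This proves the first two assertions of part 1. If the head is zero, Case II gives $g_i=\xi_{t_i}$ for all $i$. A node $u$ after $v$ in preorder is not behind $t$, so $\lambda_u=0$ and
$$\Phi_u=-\kappa_{u,t}+\kappa_{u,t}=0.$$
The last form, whose value is $y-\theta_t$, then decides $f_s(x)$.

For part 2, all entries before that of $u_i$ involve only secrets with indices below $j$. If one of them is nonzero, the first such entry decides the value. Otherwise the entry of $u_i$ decides it, and that entry is negative.

For part 3, set $g_i=\xi_{t_i}$ for $i<J$ and $g_J=g$. Then set $\lambda_u=\Delta_u$ for each node $u$ behind $t$. By Case III, this requires only $\xi_1,\dots,\xi_{t-1}$. □

**Lemma 6.** *The family $(f_s)$ is layered on $A$. If $L=0$, it is sealed.*

**Proof:** Fix $s_1,\dots,s_{\tau-1}$. There are two possibilities for $s_\tau$.

*Case I: $s_\tau=\xi_j$.* By part 1 of Claim 3, the values on assignments of type less than $j$ are fixed. For all other assignments, part 2 gives (a) with a constant value.

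For (b), take the points $x(j,g,2^{Lb}-1)$ with $g\in\{0,1\}^b$. The function is $1$ on such a point exactly when $g=\xi_j$.

*Case II: $s_\tau$ is digit $\mu$ of $\theta_j$.* The values on types less than $j$ are again fixed. For types greater than $j$, apply part 2 of Claim 3 with $j+1$ in place of $j$.

An assignment of type $j$ has a fixed head. If the head is nonzero, the value is fixed. Otherwise the value is the result of comparing $y$ with $\theta_j$. Unless $s_\tau$ equals digit $\mu$ of $y$, the first $\mu$ digits decide this comparison. This proves (a).

For (b), let $y_g$ consist of the first $\mu-1$ digits of $\theta_j$, then the digit $g$, and then ones in all remaining bit positions. The function is $1$ at $x(j,\xi_j,y_g)$ exactly when $g\ge s_\tau$. These values depend only on $s_\tau$ and determine it.

If $L=0$, only Case I occurs, so the family is sealed. □

**Proof of Theorem 2:** The number of variables in the construction is
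$$\nu=O\big((d+k)b+2^d\log b+k2^d\big).$$

The set $A$ has a circuit of size $O(\nu)$. First check that exactly one selector is $1$. Working upwards, compute for each node whether the selected slot is at that node, and whether it is in the node's subtree. The guards are the selected slot and the slots of the nodes whose right subtree contains it. Working downwards, a node is behind the selected slot exactly when its parent is, or when it is a left child whose sibling's subtree contains that slot. With these bits, conditions 2–4 take $O(\nu)$ further gates.

Choose
$$d=\min\{\lfloor k/2\rfloor,\lfloor\log b\rfloor\}.$$
Then $d\le k$ and $k2^d\le kb$. If $k\ge\log b$, we have $2^d\log b\le kb$. Otherwise $2^d\log b\le\sqrt b\log b=O(b)$. By Lemma 5, there is thus an absolute constant $C\ge1$ such that the family embeds into threshold functions with positive weights whenever $n\ge Ckb$.

Now take
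$$b=\lceil\log(4pn^2)\rceil,\qquad k=\lfloor n/(Cb)\rfloor .$$
Since $p\ge n$, we have $b\le6\log p$. If $c$ is small enough, the assumption $p\le2^{cn}$ gives $k\ge1$. Hence $kb\ge n/(2C)$ and $k\ge\ell/(12C)$. It follows that
$$R\ \ge\ k2^d\ \ge\ \tfrac12\min\{2^{k/2},kb\}\ \ge\ \tfrac12\min\Big\{2^{\ell/(24C)},\ \frac n{2C}\Big\}.$$

We also have $R\le n$ and $L+1\le n$, so $T\le n^2$. Both probabilities in Lemma 4, with $m=p$, are therefore at most $1/4$.

With $L=k$, Lemmas 4 and 6 show that at least $(k+1)R$ steps are needed. With $L=0$, they show that at least $R$ equivalence queries are needed. Both parts follow for a small enough $c$. □

### 5.3. Processors versus steps

Let $P(n,r)$ be the least $p$ with $\mathrm{ME}(p)\le r$. Let $M(n,r)$ be the least $m$ with $e(m)\le r$.

**Result 1.** *There is a constant $r_0$ such that, for $r_0\le r\le n/r_0$,*
$$\Omega\Big(\frac n{\log r}\Big)\ \le\ \log P(n,r),\ \log M(n,r)\ \le\ O\Big(\frac{n\log\log\log r}{\log r}\Big).$$

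**Proof:** For the upper bounds, apply Theorem 1 with $\ell$ a small constant multiple of $\log r/\log\log\log r$.

For the lower bounds, let $Q$ be either quantity and put $p=\max\{Q,n\}$. Choose $r_0>1/c$, so that $r<cn$. By Theorem 2, either $p>2^{cn}$ or $r\ge c\,2^{cn/\log p}$. In both cases $\log p=\Omega(n/\log r)$. If $r_0$ is large, then $n$ is large and this forces $p>n$. So $p=Q$. □

**Result 2.** *There are constants $c_1,c_2>0$ such that, for large $n$,*
$$\mathrm{ME}(p)=\Theta\Big(\frac{n^2}{\log p}\Big)\quad\text{if }\ n\le p\le2^{c_1n/\log n},$$
*whereas*
$$\mathrm{ME}(p)\le\sqrt n\quad\text{if }\ p\ge2^{c_2n\log\log\log n/\log n}.$$

**Proof:** Take $c_1=c/2$. In the first range, $\ell=n/\log p$ satisfies $2^{c\ell}\ge n^2\ge n\ell$. So Theorem 2 matches Lemma 1. The second assertion is Result 1 with $r=\lfloor\sqrt n\rfloor$. □

## 6. Conclusion and open problems

For small fixed $\varepsilon$ and large $n$, learning threshold functions with $2^{\varepsilon n}$ processors takes between $2^{\Omega(1/\varepsilon)}$ and $2^{O((1/\varepsilon)\log\log(1/\varepsilon))}$ steps. So the lower bound $n/\log p$ can be improved exponentially, and in this range it cannot be improved much further.

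The main open problem is the factor $\log\log\ell$ in the exponent of Theorem 1. It comes from the $(2K+1)^{n+1}$ possible sums in Lemma 3. Removing it would give $\log P(n,r)=\Theta(n/\log r)$ throughout the range of Result 1. It would also determine, up to a constant factor in $\log p$, where the parallel Halving bound stops being tight.

Our algorithm relies on free computation. We do not know whether a constant number of equivalence queries suffices for a learner whose total running time is $2^{\varepsilon n}$.
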